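\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\def\R{\mathbb{R}}\def\Z{\mathbb{Z}}\def\T{\mathbb{T}}
\def\PP{\mathbb{P}}\def\EE{\mathbb{E}}
\def\d{\mathrm{d}}\def\one{\mathbf{1}}
\def\ga{\gamma}\def\la{\lambda}\def\om{\omega}\def\eps{\varepsilon}
\def\M{\mathsf{M}}\def\tv{d_{\mathrm{TV}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}
\title{Detecting Faint Fractality: A percolation transition in the statistics of Fractal Gaussian Networks}
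\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Fractal Gaussian Network (FGN) is a random geometric graph whose nodes are drawn from a Gaussian Multiplicative Chaos. It becomes a Poisson random geometric graph when its fractality parameter $\nu$ vanishes. We ask how small $\nu$ can be and still be detected from one unlabelled graph with about $n$ nodes, when the size and density parameters are unknown. The answer changes abruptly at the percolation threshold of the Poisson model. Below it, the smallest detectable $\nu$ has order $1/(\sqrt n\log n)$, and counting nodes, edges and cherries attains this order. Above it, the order is $1/n$, which cannot be improved even if the latent positions are revealed. A test based on breadth-first search attains $1/n$, while no fixed family of motif counts improves on $1/(\sqrt n\log n)$. The results hold in every dimension $d\ge2$ with periodic distances, and also with Euclidean distances when $d=2$. The main step shows that, throughout the subcritical phase, the unlabelled graph responds to an inhomogeneity of the latent density only at second order.
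\end{abstract}

\section{Stochastic Networks and Faint Fractality}

\textbf{Heterogeneity in latent space.} A common way to model a large network is to place its nodes in a latent space and link those that lie close together (see, e.g., \cite{Pen03}, \cite{HRH02}). The simplest models spread the nodes uniformly, whereas in applications they often cluster on many scales at once. The \textit{Fractal Gaussian Network} (FGN) of Ghosh, Balasubramanian and Yang \cite{GBY20} describes such clustering by drawing the nodes from a \textit{Gaussian Multiplicative Chaos} (GMC). It has a size parameter $n$, a density parameter $\rho$ and a fractality parameter $\nu$. At $\nu=0$ it is a Poisson random geometric graph with mean degree $\rho$. Only the combinatorial graph is observed, and a basic task is to decide from it whether $\nu=0$.

\textbf{How faint can a detectable fractality be?} In \cite{GBY20} the alternative is $\nu\ge\nu_0$ for a fixed $\nu_0>0$. We let $\nu_0$ shrink as the network grows, and determine the order $\nu_*$ at which detection breaks down. It depends on whether the null model percolates. If $\rho_c$ is the critical mean degree, then
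\[
\nu_*=\frac1{\sqrt n\,\log n}\quad\text{for }\rho<\rho_c,
\qquad\qquad
\nu_*=\frac1n\quad\text{for }\rho>\rho_c .
\]
The precise statement is Theorem~\ref{thm:main}. For tests built from a fixed family of small subgraph counts, the threshold is $1/(\sqrt n\log n)$ at \emph{every} density (Theorem~\ref{thm:motif}). Such tests are therefore optimal in order below $\rho_c$, and lose a factor $\sqrt n/\log n$ above it.

\textbf{The role of percolation.} For small $\nu$ the latent density, seen at the scale of an edge, is $1+f$. The perturbation $f$ has mean square of order $\nu\log n$, and its averages over macroscopic regions have order $\sqrt\nu$. In a sum over the whole graph, the term linear in $f$ is absorbed by the unknown parameters. What remains is a signal $n\nu\log n$ against noise $\sqrt n$. A comparison of two macroscopic regions would give the much larger signal $n\sqrt\nu$, and above $\rho_c$ a ball in the graph distance supplies such a region.

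The harder task is to prove that nothing can replace this ball below $\rho_c$. The components are small, but they repel one another, and the largest have shapes that may occur only once in the graph. We show that the surroundings of two latent locations can nevertheless be exchanged almost invisibly (Lemma~\ref{lem:exchange}). This gives a bound in total variation that is quadratic in $f$ (Theorem~\ref{thm:fourth}) and applies to any small perturbation of the density.

\textbf{Earlier work.} The closest work on the FGN is that of Cai \cite{Cai26}. For $d=2$ it estimates $\nu$ from the median degree with mean squared error $O(1/\log n)$, a guarantee which separates $\nu=0$ from $\nu\gg(\log n)^{-1/2}$. It also constructs calibrated tests and bounds the error of regularizing the chaos. Edge functionals of geometric graphs are used to test uniformity of observed points in \cite{ENS20}, and a large literature tests geometric graphs against Erd\H{o}s--R\'enyi graphs (see, e.g., \cite{BDER16}). That discarding labels can remove a first-order signal is familiar for independent observations (see, e.g., \cite{Pan08}, \cite{HN24}). Percolation is also known to limit the recovery of planted labels (\cite{ABS21}, \cite{AB20}). We are not aware of an earlier determination of the detection threshold of the FGN, in either phase. Techniques that we borrow are credited where they are used.

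\textbf{Organization.} Section~\ref{sec:gmc} recalls the GMC and shows that its fine scales may be discarded. Section~\ref{sec:fgn} defines the testing problem, states the main theorem and collects the percolation estimates. Section~\ref{sec:tests} constructs the two tests. Section~\ref{sec:limits} proves the lower bounds and treats the Euclidean square.

\section{Gaussian Multiplicative Chaos at Weak Disorder}\label{sec:gmc}

Fix $d\ge2$ and let $\Omega=[-1/2,1/2]^d$. We work with the kernels of \cite{GBY20}.

\begin{assumption}\label{ass}
The function $k:\R^d\to[0,\infty)$ is continuous, radial and positive definite. Moreover $k(0)=1$, and $\int_1^\infty k(u\vec e)\,\d u/u<\infty$ for a unit vector $\vec e$.
\end{assumption}

Let $X$ be the centered stationary Gaussian field with covariance $K(x)=\int_1^\infty k(ux)\,\d u/u$. Then
\begin{equation}\label{eq:K}
0\le K(x)\le\log_+\frac1{\|x\|}+C,\qquad K(x)\sim\log\frac1{\|x\|}\quad\text{as }x\to0 .
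\end{equation}
For $\nu=\ga^2/d<2$, the GMC is the random measure on $\Omega$ given formally by $M^\ga(\d x)=e^{\ga X(x)-\ga^2\EE X(x)^2/2}\d x$; see \cite{Kah85}, \cite{RV14}.

Write $k(x)=\EE e^{i\eta\cdot x}$. The vector $\eta$ is isotropic and, by the integrability condition, has no atom at $0$. Integrating the law of $u\eta$ against $\d u/u$ shows that $X$ has the spectral density
\begin{equation}\label{eq:spec}
\widehat K(\xi)=\frac{\PP[\|\eta\|\le\|\xi\|]}{|\mathbb S^{d-1}|\,\|\xi\|^d},
\end{equation}
which is locally integrable by \eqref{eq:K}. Let $X^J$ be the smooth field obtained by keeping the frequencies $\|\xi\|\le J$, and let $M^\ga_J$ be the corresponding measure. Thus $M_0^\ga$ is Lebesgue measure. Since the chaos does not depend on the regularization \cite{Sha16}, $M^\ga_J$ converges to $M^\ga$ as $J\to\infty$.

We use standard facts on Poisson processes from \cite{LP17}: the Mecke formula, the formulas for differentiating with respect to the intensity, and the Fock space expansion of the variance. Write $\mathrm{Cox}(\Lambda)$ for the law of a Poisson process with random intensity $\Lambda$.

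\begin{lemma}\label{lem:smooth}
If $\ga$ is small enough, $J\ge1$ and $\ga^2\log J\le1$, then
\begin{align*}
\tv\big(\mathrm{Cox}(nM^\ga),\mathrm{Cox}(nM^\ga_J)\big)&\le Cn\ga^2J^{-d/2},\\
\tv\big(\mathrm{Cox}(nM^\ga),\mathrm{Cox}(nM^\ga_0)\big)&\le Cn\ga^2 .
\end{align*}
\end{lemma}

\begin{proof}
We use Kahane's interpolation. For $J'>J$, let $K'$ be the covariance of $X^{J'}-X^J$, and put
\[
\Lambda_t=n\exp\big(\ga\sqrt t\,(X^{J'}-X^J)-\ga^2tK'(0)/2\big)\,M_J^\ga,\qquad 0\le t\le1 .
\]
Let $F$ be a function of the point set with values in $[0,1]$, and let $D^2_{xy}F$ be its second difference upon adding $x$ and $y$. Gaussian integration by parts gives
\[
\frac{\d}{\d t}\EE\big[\EE_{\Lambda_t}F\big]
=\frac{\ga^2}2\,\EE\iint K'(x-y)\,\EE_{\Lambda_t}[D^2_{xy}F]\,\Lambda_t(\d x)\Lambda_t(\d y).
\]
The Fock space expansion gives $\iint(\EE_{\Lambda_t}D^2_{xy}F)^2\,\d\Lambda_t\,\d\Lambda_t\le2\Var_{\Lambda_t}F\le1$. Also $\Var X^J\le C+\log J$. By Cauchy--Schwarz, the derivative has absolute value at most
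\begin{equation}\label{eq:interp}
Cn\ga^2\Big(\iint_{\Omega^2}K'(x-y)^2e^{\ga^2|K'(x-y)|}\,\d x\,\d y\Big)^{1/2}.
\end{equation}
By \eqref{eq:spec} and the Hausdorff--Young inequality, $\|K'\|_p\le CpJ^{-d/p}$ for all $p\ge2$. Expanding the exponential bounds the integral in \eqref{eq:interp} by
\[
J^{-d}\sum_{j\ge0}\frac{\ga^{2j}}{j!}\big(C(j+2)\big)^{j+2}\le CJ^{-d}.
\]
Let $J'\to\infty$. Total variation is lower semicontinuous under weak convergence, so the first claim follows. For the second, combine the case $J=1$ with the same interpolation between $J=0$ and $J'=1$, where $K'$ is bounded.
\end{proof}

\section{Fractal Gaussian Networks and Percolation}\label{sec:fgn}

The FGN with parameters $(n,\rho,\nu)$ is built as follows.
\begin{itemize}[noitemsep]
\item Sample $M^\ga$, where $\ga^2=d\nu$, and then a Poisson process of intensity $nM^\ga$.
\item Put $\sigma=\pi^{-1/2}(\rho/n)^{1/d}$. Join each pair of points $x,y$ independently with probability $\exp(-\|x-y\|^2/\sigma^2)$.
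\item Retain only the isomorphism class of the graph, which we call its \textit{type}.
\end{itemize}
We allow real values of $n$. Until Section~\ref{sec:square}, the distance in the second step is periodic, that is, opposite faces of $\Omega$ are identified. This departure from \cite{GBY20} removes boundary effects. The field $X$ is unchanged.

It is convenient to measure lengths in units of $\sigma$. Put
\[
L=1/\sigma,\qquad \T=(\R/L\Z)^d,\qquad \la=nL^{-d}=\rho\,\pi^{-d/2},\qquad w(x)=e^{-\|x\|^2},
\]
and identify $\T$ with $L\Omega$. The \textit{random connection model} (RCM) joins the points of a Poisson process independently with probabilities $w(x-y)$. Given $\M(B)=L^dM^\ga(B/L)$, the FGN is the type of the RCM with intensity $\la\M$. We set $\bar w=\int_\T w$ and $\tilde w=w/\bar w$.

A \textit{configuration} $\om$ consists of the vertices, with their positions, and the edges. Its restrictions $\om[B]$ to disjoint sets $B$ are independent when the intensity is deterministic. We divide $L\Omega$ into $\lfloor L\rfloor^d$ equal cubes $Q_i$, called \textit{cells}. Two vertices in one cell are joined with probability at least $e^{-4d}$. Constants $c,C$ never depend on $n$ or $\nu$, and are uniform over the compact range of densities under discussion. We abbreviate ``with probability tending to one'' to w.h.p.

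\subsection{The Single-Pass Detection Problem}

Fix $0<\rho_-<\rho_+<\infty$ and $\bar\nu<2$. We observe one FGN whose parameters $n\in[n_0/2,2n_0]$ and $\rho\in[\rho_-,\rho_+]$ are unknown, and we test
\[
H_0:\ \nu=0\qquad\text{against}\qquad H_1:\ \nu_0\le\nu\le\bar\nu .
\]
Leaving $n$ and $\rho$ free prevents a test from merely reading off the random total mass $M^\ga(\Omega)$. The \textit{risk} of a test, possibly randomized, is its largest error probability under $H_0$ plus its largest error probability under $H_1$. Limits are taken as $n_0\to\infty$, with $\nu_0\in(0,\bar\nu]$ depending on $n_0$.

Let $\la_c$ be the critical intensity for the existence of an infinite component in the homogeneous RCM on $\R^d$. It lies in $(0,\infty)$ by \cite{Pen91}. Put $\rho_c=\pi^{d/2}\la_c$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, suppose that $\rho_-\ne\rho_c$, and let
\[
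\nu_*=\begin{cases}1/(\sqrt{n_0}\,\log n_0)&\text{if }\rho_-<\rho_c,\\[2pt] 1/n_0&\text{if }\rho_->\rho_c.\end{cases}
\]
If $\nu_0/\nu_*\to\infty$, there are tests whose risk tends to $0$. If $\nu_0/\nu_*\to0$, the infimum of the risk over all tests tends to $1$.
\end{theorem}

The upper bounds are Corollary~\ref{cor:disp} and Theorem~\ref{thm:ball}, and the lower bounds are Theorem~\ref{thm:lower}. Both directions use the following reduction. Put
\[
Y(x)=X^L(x/L),\qquad m(x)=\exp\big(\ga Y(x)-\ga^2\Var Y(x)/2\big),\qquad x\in L\Omega .
\]
If $\nu\sqrt n\to0$, Lemma~\ref{lem:smooth} with $J=L$ allows us to replace the intensity $\la\M$ by $\la m$, at a cost $o(1)$ in total variation. By \eqref{eq:spec}, $\Var Y\le C\log n$ and $\EE(Y(x)-Y(y))^2\le C\|x-y\|^2$. Hence $\sup_{Q_i}|Y|$ is sub-Gaussian on the scale $\sqrt{\log n}$, by the inequalities of Dudley and Borell. Taking $\eps=C\ga\log n$ with $C$ large, we obtain in this regime
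\begin{equation}\label{eq:m}
\EE\sup_{Q_i}|m-1|^4\le C(\nu\log n)^2,\qquad
\ga\|Y\|_\infty+\|m-1\|_\infty\le\eps\quad\text{w.h.p.}
\end{equation}

\subsection{The Two Phases of the Poisson Model}

We use three results on the homogeneous RCM in $\R^d$ with intensity $\beta$. Let $\la_c(R)$ be the critical intensity after all edges longer than $R$ are deleted, and let $B_s=[-s,s]^d$.
\begin{enumerate}[label=(P\arabic*),noitemsep]
\item If $\beta<\la_c$, the component of a vertex added at the origin has more than $j$ vertices with probability at most $Ce^{-cj}$ \cite{Hig25}. Finiteness of its mean size goes back to \cite{Mee95}.
\item If $\beta>\la_c(R)$, then $B_\ell$ misses the infinite component of the truncated model with probability at most $\exp(-c\ell^{d-1})$ for large $\ell$ \cite[Theorem 2.4]{FH25}.
\item If $d=2$ and $\beta>\la_c(R)$, the sizes of the two largest components of the truncated model in $B_s$, divided by $s^2$, converge in probability to a positive constant and to $0$ respectively \cite{Pen22}.
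\end{enumerate}
The last two require finite range. We remove this restriction for the Gaussian kernel by a differential inequality in the manner of \cite{AG91} and \cite{MS96}.

\begin{lemma}\label{lem:trunc}
We have $\la_c(R)\to\la_c$ as $R\to\infty$.
\end{lemma}

\begin{proof}
Let $R$ be large and $\beta\in[\la_c,\la_c+2]$. Multiply the connection probability at distances above $R$ by $t\in[0,1]$. Fix integers $s<s'$, and consider the model in $B_{s'}$ with a vertex added at the origin. Let $\mathcal C$ be the component of that vertex, and $\mathcal C'$ the union of the components that meet $B_s^c$. Let $\mathcal N$ be the event $\mathcal C\cap\mathcal C'=\emptyset$, and put $\theta(\beta,t)=1-\PP[\mathcal N]$.

In this proof the $Q_i$ are unit cubes tiling $B_{s'}$, indexed by points of $\Z^d$. Let $\pi_i$ be the probability that $\mathcal N$ holds but fails after a uniform point of $Q_i$ is inserted. Russo's formula gives
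\[
\partial_\beta\theta=\sum_i\pi_i,\qquad
\partial_t\theta\le2\,\EE\Big[\one_{\mathcal N}\sum_{x\in\mathcal C,\,y\in\mathcal C'}w(x-y)\one_{\{\|x-y\|>R\}}\Big].
\]
Let $u_{ij}$ be the probability that $\mathcal N$ holds, $\mathcal C$ meets $Q_i$ and $\mathcal C'$ meets $Q_j$.

On $\mathcal N$, choose a vertex of $\mathcal C\cap Q_i$ nearest to the origin in graph distance, if there is one. Deleting any other vertex of $\mathcal C\cap Q_i$ preserves $\mathcal N$, the set $\mathcal C'$, and the fact that $\mathcal C$ meets $Q_i$. The Mecke formula therefore gives, for every nonnegative function $G$,
\begin{equation}\label{eq:delete}
\EE\big[|\mathcal C\cap Q_i|\,G(\mathcal C')\one_{\mathcal N}\big]
\le(1+\beta)\,\EE\big[\one_{\{\mathcal C\cap Q_i\ne\emptyset\}}G(\mathcal C')\one_{\mathcal N}\big].
\end{equation}
The same holds with $\mathcal C$ and $\mathcal C'$ exchanged. Thus $\EE[|\mathcal C\cap Q_i|\,|\mathcal C'\cap Q_j|\one_{\mathcal N}]\le Cu_{ij}$.

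Now let $Q_{i'}$ be adjacent to $Q_i$. On the event defining $u_{ij}$, a point inserted in $Q_{i'}$ attaches to $\mathcal C$ with probability at least $c$. It then either destroys $\mathcal N$, or joins $\mathcal C$ and leaves $\mathcal C'$ unchanged. By the Mecke formula and \eqref{eq:delete}, $cu_{ij}\le\pi_{i'}+Cu_{i'j}$. Similarly $cu_{jj}\le\pi_j$.

Iterate along a shortest lattice path from $i$ to $j$ whose shape depends only on $j-i$. This bounds $u_{ij}$ by $C^{1+\|i-j\|}$ times the sum of the $\pi_l$ along the path. The Gaussian decay of $w$ outweighs that factor, so
\[
\partial_t\theta\le\delta_R\,\partial_\beta\theta ,
\]
where $\delta_R\to0$ does not depend on $s,s',\beta,t$. Consequently $\theta(\beta+\delta_R,0)\ge\theta(\beta,1)$ for $\beta\in(\la_c,\la_c+1)$. Letting $s'\to\infty$ and then $s\to\infty$ gives $\la_c(R)\le\la_c+\delta_R$. The inequality $\la_c(R)\ge\la_c$ is clear.
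\end{proof}

\begin{remark}[Slabs]
The slab theorems of \cite{FH25} and \cite{Pen25} assume finite range. By Lemma~\ref{lem:trunc}, they extend to the Gaussian connection function.
\end{remark}

\begin{lemma}\label{lem:balls}
For $\beta>\la_c$ and $\kappa>0$ there is $c>0$ with the following property. The RCM of intensity $\beta$ on $\T$ contains w.h.p. at least $cL^d$ vertices that lie in distinct cells and are pairwise within graph distance $\kappa L$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:trunc}, choose a large $R$ and $\beta'$ with $\la_c(R)<\beta'<\beta$. We work with the truncated model in $\R^d$. For $z\in2s\Z^d$ we shall select a vertex $v(z)\in z+B_s$, using only the configuration in $z+B_{11s}$, such that for lattice neighbors $z,z'$
\begin{equation}\label{eq:block}
\PP\big[v(z),v(z')\text{ exist and are connected in }z+B_{6s}\big]\to1\qquad\text{as }s\to\infty .
\end{equation}
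If $d=2$, take a vertex of the largest component in $z+B_s$. Then \eqref{eq:block} follows from (P3), applied to the three squares involved.

For $d\ge3$ we use the sprinkling method of \cite{BT17}. Start from the model of intensity $\beta'$, and let $v(z)$ be a vertex connected in it to the complement of $z+B_{10s}$. Take $z=0$, and call a component of this model in $B_{6s}$ \textit{long} if it comes within distance $R$ of $\partial B_{6s}$. Put $\ell=(\log s)^{2/3}$. By (P2), w.h.p. both selected vertices exist, and every point of $B_{5s}$ is within sup-distance $2\ell$ of a long component. Also w.h.p. there are at most $Cs^d$ long components. Fix such a configuration. It suffices to connect all long components that meet $B_{3s}$.

Let $B^0\supset\dots\supset B^{h}$ be equally spaced concentric cubes from $B_{5s}$ to $B_{3s}$, with $h=\lceil\log^2s\rceil$. In round $j$, add the remaining vertices, of intensity $\beta-\beta'$, in the shell $B^j\setminus B^{j+1}$. Group the long components into classes according to the connections made before this round, and let $U_j$ be the number of classes that meet $B^j$.

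Suppose that at least two classes meet $B^{j+1}$, and let $\mathcal C$ be one of them. Choose $cs/(h\ell)$ surfaces $\partial B_u$ in the shell, at distance at least $20\ell$ from each other and from its boundary. Each surface is connected. It is covered by the closed $2\ell$-neighborhood of $\mathcal C$ and that of the other classes, and it meets both. So some point of it is within $2\ell$ of $\mathcal C$ and of another class, which necessarily meets $B^j$. A chain of $O(\ell)$ new vertices joins these two classes with probability at least $e^{-C\ell}=s^{-o(1)}$, independently for different surfaces.

Thus $\mathcal C$ merges with another class meeting $B^j$, except with probability $e^{-\sqrt s}$. A union bound over classes and rounds gives w.h.p. $U_{j+1}\le\max(1,U_j/2)$ for every $j$. Hence $U_h\le1$, which proves \eqref{eq:block}.

Declare the bond $zz'$ open if the connection in \eqref{eq:block} can be made with at most $s''$ edges. These bonds have a range of dependence that does not depend on $s$, and each is open with probability close to $1$ when $s$ and then $s''$ are large. By \cite{LSS97} they dominate supercritical Bernoulli percolation. In the latter, the probability that two sites at distance $j$ are connected, but not by a path of length at most $Cj$, is exponentially small in $j$ \cite{AP96}.

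The infinite cluster has positive density. So, for any fixed $\delta>0$, w.h.p. some site of $B_{\delta L}$ is joined to $c(\delta)L^d$ other sites by open paths of at most $C\delta L$ bonds. For small $\delta$ the selected vertices of these sites are pairwise within graph distance $\kappa L$. The connecting paths stay in $B_{L/4}$, where periodic and Euclidean distances agree. Finally, each cell contains at most $2^d$ selected vertices.
\end{proof}

\section{Detecting Faint Fractality}\label{sec:tests}

\subsection{Edge and Cherry Counts}

Let $N$ and $\mathcal E$ be the numbers of vertices and edges. Let $\mathcal S=\sum_v\binom{\deg v}2$ be the number of cherries. We measure the overdispersion of the degrees by
\[
\mathcal D=\frac{N\mathcal S}{2\mathcal E^2}-1 .
\]

\begin{theorem}\label{thm:disp}
Let $n\to\infty$ with $\rho\in[\rho_-,\rho_+]$ and $\nu\in[0,\bar\nu]$, and put $\tau=\nu\log n$.
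\begin{enumerate}[label=(\roman*),noitemsep]
\item If $\tau$ is bounded, then $2\mathcal E/N=\rho e^\tau+o_P(1)$ and
\[
\mathcal D=(e^\tau-1)(1+o_P(1))+O_P(n^{-1/2}).
\]
\item If $\tau\to\infty$, then $\mathcal E/N\to\infty$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $u=e^\tau-1$, and $u_{xy}=\exp(\ga^2K((x-y)/L))-1$ for $x,y\in L\Omega$. Since $\ga\to0$, for each fixed $j$ and large $n$ we have
\begin{equation}\label{eq:moments}
\EE\prod_{i\le j}\M(\d x_i)=\prod_{i<i'}(1+u_{x_ix_{i'}})\,\d x_1\cdots\d x_j .
\end{equation}
Define $a_j=L^{-d}\int(\tilde w*\M-1)^j\,\d\M$ and $\bar\rho=\la\bar w=\rho+o(1)$. Given $\M$, the means of $N$, $2\mathcal E$ and $2\mathcal S$ are
\[
na_0,\qquad n\bar\rho\,(a_0+a_1),\qquad n\bar\rho^2(a_0+2a_1+a_2).
\]
Their conditional variances involve only pairs of overlapping subgraphs, whose union is connected. By \eqref{eq:K} and \eqref{eq:moments}, these variances have expectation $O(n)$. This settles the case $\nu=0$, where $a_0=1$ and $a_1=a_2=0$.

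Suppose $\nu>0$. Let $x$ be uniform on $\T$ and, given $x$, let $y_1,y_2$ be independent with density $\tilde w(\cdot-x)$. For any pair $e$ of these three points, \eqref{eq:K} shows that $u_e/u\to1$ in probability, and that $u_e/u$ is eventually bounded in each $L^p$. For a pair of independent uniform points, $\|u_e\|_p=O(\ga^2)=o(u)$.

By \eqref{eq:moments} and inclusion--exclusion, $\EE a_j$ is the mean of $\sum_\Gamma\prod_{e\in\Gamma}u_e$. Here $\Gamma$ runs over the graphs on $\{x,y_1,\dots,y_j\}$ in which no $y_i$ is isolated. Hence
\[
\EE a_0=1,\qquad\EE a_1\sim u,\qquad\EE a_2\sim u+3u^2+u^3 .
\]
The variance of $a_j$ is the same sum for two independent copies of the points, restricted to graphs with an edge between the copies. For $j=2$ each such graph has at least two edges. H\"older's inequality gives $\Var a_0+\Var a_1=O(\ga^2)$ and $\Var a_2=O(\ga^2u)=o(u^2)$. This proves the claim for $2\mathcal E/N$, and also gives
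\[
\mathcal D=\frac{a_0a_2-a_1^2}{(a_0+a_1)^2}+O_P(n^{-1/2})
=\frac{u+2u^2+u^3}{(1+u)^2}\,(1+o_P(1))+O_P(n^{-1/2}).
\]
The last fraction equals $u$.

(ii) Let $Z$ be the average of $X(\cdot/L)$ over a cell $Q$, normalized to have variance one. By \eqref{eq:K}, $\ga\Cov(X(x/L),Z)\ge\sqrt\tau/2$ for all $x\in Q$ and large $n$. Girsanov's theorem gives
\begin{align*}
\PP[Q\text{ contains a vertex}]
&\le\PP[Z>\sqrt\tau/4]+\la\,\EE[\M(Q);\,Z\le\sqrt\tau/4]\\
&\le C\,\PP[Z>\sqrt\tau/4]\to0 .
\end{align*}
So only $o_P(n)$ cells are occupied. On the other hand, $\EE[M^\ga(\Omega)^{-1}]$ is bounded for $\nu\le\bar\nu$, by Kahane's convexity inequality and the existence of negative moments \cite[Theorems 2.1 and 2.12]{RV14}. Thus $n/N=O_P(1)$. By Cauchy--Schwarz, the number of pairs of vertices sharing a cell, divided by $N$, tends to infinity. These pairs are joined independently with probability at least $e^{-4d}$.
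\end{proof}

\begin{corollary}\label{cor:disp}
Let $t\to\infty$ with $t=o(\nu_0\sqrt{n_0}\log n_0)$. For any range of densities, the test that declares fractality when
\[
\mathcal D>t/\sqrt{n_0}\qquad\text{or}\qquad\mathcal E/N>\rho_+
\]
has risk tending to $0$.
\end{corollary}

\begin{proof}
Every sequence of parameters has a subsequence along which $\tau$ is bounded or tends to infinity. Along it, the error probability tends to $0$ by Theorem~\ref{thm:disp}.
\end{proof}

\subsection{Graph Balls in the Supercritical Phase}

Suppose $\rho_->\rho_c$, and fix $p_0<p_1<1$ with $p_0\rho_->\rho_c$. Put $r=\lfloor\kappa n_0^{1/d}\rfloor$ for a small constant $\kappa$. We use one part of the graph to mark out a region, and the other part to compare its density with the overall density.
\begin{itemize}[noitemsep]
\item Draw $p$ uniformly from $[p_0,p_1]$. Color each vertex independently, red with probability $p$ and blue otherwise.
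\item Choose a uniform red root, and let $A$ be the ball of radius $r$ around it in the red graph.
\item For a blue vertex $v$, let $b_v$ be its number of blue neighbors, and let $\chi_v$ indicate that it has a neighbor in $A$. With $\bar\chi$ the average of the $\chi_v$, compute
\[
T=\sum_{v\text{ blue}}(\chi_v-\bar\chi)\,b_v .
\]
\item Do this for $\lceil t\rceil$ independent roots, with the same coloring. Declare fractality if $|T|>t\sqrt{n_0}$ for one of them.
\end{itemize}
We also declare fractality if the test of Corollary~\ref{cor:disp}, with $(\log n_0)^{1/4}$ in place of $t$, does so. Each root costs one breadth-first search, and $t$ may grow arbitrarily slowly. The randomness of $p$ will ensure that $A$ is nearly independent of the field.

\begin{theorem}\label{thm:ball}
If $\rho_->\rho_c$, $\kappa$ is small enough, $t\to\infty$ and $t^4\le n_0\nu_0$, then the risk of this test tends to $0$.
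\end{theorem}

\begin{proof}
Corollary~\ref{cor:disp} covers the alternatives with $\nu\ge(n_0\log n_0)^{-1/2}$. For the others we may take the intensity to be $\la m$, and work on the event in \eqref{eq:m}. Under $H_0$ we have $m=1$.

\textit{The conditional mean.} Condition on the field, $p$, the red configuration and the roots. The blue vertices form a Poisson process of intensity $\mu m$, where $\mu=(1-p)\la$. Put
\[
\phi(x)=1-\prod_{y\in A}(1-w(x-y)),\qquad h=\tilde w*m .
\]
The sums of $1$, $\chi_v$, $b_v$ and $\chi_vb_v$ over the blue vertices have variances $O(n)$. Their means are $\mu\int m$, $\mu\int\phi m$, $\mu^2\bar w\int hm$ and $\mu^2\bar w\int\phi hm$. By Chebyshev's inequality, $|T-\bar T|\le t\sqrt{n_0}$ except with probability $C/t^2$, where
\[
\bar T=\mu^2\bar w\int\Big(\phi-\frac{\int\phi m}{\int m}\Big)(h-1)\,m .
\]
Under $H_0$ we have $\bar T=0$, so the probability that some root leads to rejection is $O(1/t)$. Under the alternative, $m=1+\ga Y+O(\eps^2)$ gives
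\begin{equation}\label{eq:Tbar}
\bar T=\mu^2\bar w\,\ga\int\psi Y+O(n\eps^2),\qquad\psi=\tilde w*\phi-L^{-d}\int\phi .
\end{equation}
Note that $n\eps^2=o(n\ga)$ and $t\sqrt{n_0}=o(n\ga)$.

\textit{Removing the dependence on the field.} Construct an RCM from a unit Poisson process on $\T\times[0,2\la]$, independent of $Y$ and $p$, with connection probabilities depending on the first coordinates. Let $\om_\beta$ be the subgraph of points of height at most $\beta$. We may realize the red graph by the points below height $p\la m(x)$. It then lies between $\om^-=\om_{p\la(1-\eps)}$ and $\om^+=\om_{p\la(1+\eps)}$.

Let $\Sigma(\beta)$ be the expected number of ordered pairs within graph distance $r$ in $\om_\beta$. This function is nondecreasing and at most $Cn^2$. Since $p$ has a bounded density,
\begin{equation}\label{eq:sandwich}
\EE\big[\Sigma(p\la(1+\eps))-\Sigma(p\la(1-\eps))\big]\le C\eps n^2 .
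\end{equation}
Fix $j$. All but a fraction $o_P(1)$ of the red vertices lie in $\om^-$. We can therefore couple the first $j$ roots so that w.h.p. they equal independent uniform vertices of $\om^-$, chosen independently of $Y$.

For such a root, let $A^-\subset A$ be its ball in $\om^-$, and define $\phi^-$ and $\psi^-$ from $A^-$. By \eqref{eq:sandwich}, $|A\setminus A^-|=O_P(\eps n)$, so $\|\psi-\psi^-\|_1=O_P(\eps n)$. Thus \eqref{eq:Tbar} holds with $\psi^-$ in place of $\psi$ and error $O_P(n\eps^2)$. The function $\psi^-$ is independent of $Y$.

\textit{The size of the signal.} In $\om_{2\la}$, the expected number of paths with at most $r$ edges and total length above $L/4$ is at most
\[
Cn\,e^{-L/4}\sum_{i\le r}\Big(2\la\int_{\R^d}w(x)e^{\|x\|}\d x\Big)^i ,
\]
which tends to $0$ for small $\kappa$. So w.h.p. $A^-$ lies within distance $L/4$ of its root.

Call a root \textit{good} if $A^-$ meets at least $cL^d$ cells. By Lemma~\ref{lem:balls}, w.h.p. a fraction at least $c_0>0$ of the vertices of $\om^-$ are good. For a good root, $L^{-d}\int\phi^-\ge2c_1>0$. Meanwhile $\tilde w*\phi^-=o(1)$ wherever the first coordinate is at periodic distance at least $L/3$ from that of the root. Cut $\Omega$ into six equal slabs along the first coordinate. Then $\psi^-(L\,\cdot)$ belongs to
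\[
\mathcal K=\{g\in L^2(\Omega):\ |g|\le1,\ \ g\le-c_1\text{ on one of the six slabs}\}.
\]
This set is weakly compact and does not contain $0$.

Fix $J$ so large that $\widehat K>0$ near the sphere $\|\xi\|=J$. The functional $g\mapsto\int_{\|\xi\|\le J}|\hat g|^2\widehat K$ is weakly continuous on $\mathcal K$. It is positive there, because $\hat g$ is analytic and nonzero. So it is bounded below by some $c_2>0$.

Given $p$, $\om^-$ and the roots, the integral $\int\psi^-Y$ for the first good root is therefore a centered Gaussian variable of variance at least $c_2L^{2d}$. By \eqref{eq:Tbar}, w.h.p. $|\bar T|>2t\sqrt{n_0}$ for that root. The test thus fails with probability at most $(1-c_0)^j+o(1)$, and $j$ is arbitrary.
\end{proof}

\section{Fundamental Limits of Detection}\label{sec:limits}

\subsection{Exchanging Two Latent Locations}

In this subsection and the next, $\la$ lies in a compact subset of $(0,\la_c)$. Fix a cell $Q$ with center $z$, a function $g$ with $|g|\le\one_Q$, and a shift $a\in\T$. For $r\ge1$ put
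\[
S=\sum_{x\in\om}\big(g(x)-g(x-a)\big),\qquad W_r=(z+B_r)\cup(z+a+B_r).
\]
The \textit{inner part} of $\om$ is the union of its components contained in $W_r$. The \textit{outer part} is the rest.

Suppose that we are told the outer part with its positions, but only the type $H$ of the inner part. Label the vertices of $H$ by $1,\dots,j$. If the intensity is constant on $W_r$, the inner vertex set is conditionally distributed as $\{x_1,\dots,x_j\}$, with density on $W_r^j$ proportional to
\begin{equation}\label{eq:posterior}
\prod_{\{i,i'\}\in H}w(x_i-x_{i'})\prod_{\{i,i'\}\notin H}\big(1-w(x_i-x_{i'})\big)\prod_{i}\prod_{y\text{ outer}}\big(1-w(x_i-y)\big).
\end{equation}
Indeed, the likelihood of a configuration has one factor for each vertex, edge and non-edge, and these are the only factors that vary. Let $V_r=V_r(\om)$ be the mean of $S$ when the inner vertices are resampled from \eqref{eq:posterior}. Its definition does not involve the intensity. For every bounded function $F$ of the type of $\om$,
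\begin{equation}\label{eq:vertical}
\EE[FV_r]=\EE[FS]\qquad\text{whenever the intensity is constant on }W_r .
\end{equation}

The next lemma says that these data can hardly tell the two windows apart. Its proof combines the duplicate-variable cancellation used in cluster expansions (\cite{Gin70}, \cite[Chapter 18]{GJ87}) with the smoothing argument of \cite{Min73}.

\begin{lemma}\label{lem:exchange}
Suppose that $\|a\|_\infty>4r$, and that the intensity equals $\la$ on $W_r$ and is at most $2\la$ elsewhere. Then $\EE|V_r|\le C_qr^{-q}$ for every $q>0$.
\end{lemma}

\begin{proof}
All moments of $S$ are bounded, so we may take $r$ large. Put $\ell=\lceil\log^4r\rceil$ and $j_0=\lceil(\log r)^{1/3}\rceil$. Call a connected graph \textit{small} if it has at most $j_0$ vertices. Let $\mathbb G$ be the free abelian group generated by the types of connected graphs. We identify the type of a graph with the sum of the types of its components. Products of signed measures on $\mathbb G$ are convolutions, and $\|\cdot\|$ denotes their $\ell^1$ norm.

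\textit{Step 1: a local description of the type.} A \textit{piece} is a connected set of vertices in $W_r$, of diameter at most $\ell$, that is joined to no other vertex by an edge of length at most $\ell$. Whether a set is a piece depends only on the configuration within distance $\ell$ of it. Let $\Theta(\om)\in\mathbb G$ be the sum of the types of all pieces.

By (P1), outside an event of probability $Cr^de^{-c\sqrt\ell}$, no edge with an endpoint in $W_r$ is longer than $\sqrt\ell$, and no component of $\om[W_r]$ has more than $\sqrt\ell$ vertices. In that case the inner part has type $\Theta$. Moreover the outer part avoids $W_{r/2}$, so it is determined by $\om[W_{r/2}^c]$. Since $\EE|V_r|=\EE[S\operatorname{sign}V_r]$, it suffices to bound
\begin{equation}\label{eq:goal}
\EE\big[S\,\Psi(\om[W_{r/2}^c],\Theta)\big]
\end{equation}
uniformly over functions with $|\Psi|\le1$.

\textit{Step 2: small components are masked by noise.} Let $\mathcal B=\Z^d\cap B_\ell$. Assign to each $b\in\mathcal B$ a group of $\lceil\sqrt r\rceil$ unit cubes in $W_{r/3}\setminus W_{r/4}$, called \textit{reservoirs}. We choose all reservoirs at mutual distance greater than $10\ell$.

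Let $\om^\circ$ be the configuration outside the reservoirs. Let $Y_D$ be the change in $\Theta(\om^\circ)$ when the vertices of the single reservoir $D$, with their edges, are restored. The $\ell$-neighborhood of a piece meets at most one reservoir, so
\[
\Theta(\om)=\Theta(\om^\circ)+\sum_DY_D .
\]
Given $\om^\circ$ the $Y_D$ are independent, and the law of $Y_D$ depends only on $\om^\circ$ within distance $3\ell$ of $D$. Let $\mathcal R_b$ be the conditional law of the sum of the $Y_D$ in group $b$.

Call $D$ \textit{clear} if $\om^\circ$ has no vertex within distance $1$ of $D$, and the sum of $e^{-\dist(y,D)^2}$ over its vertices $y$ within distance $\ell$ of $D$ is at most $C_0$. For $C_0$ large these events have probability at least $c$, and they are independent. Let $\mathcal A$ be the event that every group has at least $c\sqrt r/2$ clear reservoirs. Then $\PP[\mathcal A^c]\le C\ell^de^{-c\sqrt r}$.

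Let $D$ be clear and $H$ small. With conditional probability at least $\alpha=e^{-Cj_0^2}=r^{-o(1)}$, the vertices in $D$ form a copy of $H$ with no edge of length at most $\ell$ to $\om^\circ$. This follows from Jensen's inequality, since $\log w(x-y)$ and $\log(1-w(x-y))$ are integrable on $D\times D$. Also $D$ is empty with probability at least $\alpha$. Hence the law of $Y_D$ is at least $\alpha(\delta_0+\delta_H)$.

On $\mathcal A$, the measure $\mathcal R_b$ is therefore a mixture of translates of the law of $\mathrm{Bin}(i,1/2)\,H$, where $i$ is itself binomial with mean at least $c\alpha\sqrt r$. A unit shift changes the law $\mathrm{Bin}(i,1/2)$ by at most $C(1+i)^{-1/2}$. So $\|\mathcal R_b(\delta_H-\delta_0)\|\le r^{-1/5}$. By telescoping, on $\mathcal A$,
\begin{equation}\label{eq:mask}
\|\mathcal R_b(\delta_U-\delta_0)\|\le j\,r^{-1/5}\qquad\text{if $U$ is a sum of $j$ small types.}
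\end{equation}

\textit{Step 3: expansion.} For $b\in\Z^d$, let \textit{block} $b$ be the union of the two cubes of side $\ell$ centered at $z+\ell b$ and $z+a+\ell b$. For $b\in\mathcal B$, let $U_b$ be the sum of the types of the pieces whose lexicographically first vertex lies in block $b$. Here coordinates are taken relative to the center of each window. The variable $U_b$ depends only on the blocks whose indices are within sup-distance $2$ of $b$. These blocks are far from the reservoirs.

Write $\Theta(\om^\circ)=\Theta'+\sum_{b\in\mathcal B}U_b$, and put $\psi(u)=\one_{\mathcal A}\Psi(\om[W_{r/2}^c],\Theta'+u)$. The function $\psi$ and the measures $\mathcal R_b$ do not depend on the blocks with $\|b\|_\infty\le\ell-2$. Up to a negligible error from $\mathcal A^c$, the quantity \eqref{eq:goal} equals
\begin{equation}\label{eq:goal2}
\EE\Big[S\,\Big\langle\psi,\prod_{b\in\mathcal B}\mathcal R_b\,\delta_{U_b}\Big\rangle\Big].
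\end{equation}

Call two indices adjacent if their sup-distance is at most $4$. Put $v_b=\delta_{U_b}-\delta_0$. Expand $\prod_b(\delta_0+v_b)$ over subsets of $\mathcal B$, and group the subsets by their part connected to the index $0$. This gives
\begin{equation}\label{eq:expand}
\prod_{b\in\mathcal B}\delta_{U_b}=\sum_A\ \prod_{b\in A}v_b\prod_{b\in\mathcal B\setminus\bar A}\delta_{U_b}.
\end{equation}
Here $A\subset\mathcal B$ runs over the sets for which $A\cup\{0\}$ is connected, and $\bar A$ consists of the indices within distance $4$ of $A\cup\{0\}$. Insert \eqref{eq:expand} in \eqref{eq:goal2}.

\textit{Step 4: terms with $|A|\le\ell/5$ vanish.} Let $O$ be the union of the blocks within distance $2$ of $A\cup\{0\}$. Their indices satisfy $\|b\|_\infty\le4\ell/5+2\le\ell-2$. The factor $S\prod_{b\in A}v_b$ is a function of $\om[O]$. All other factors, including $\psi$ and the $\mathcal R_b$, are functions of $\om[O^c]$, and so are independent of it.

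Exchange the two halves of $O$ by the translations $\pm a$. This preserves the law of the vertices in $O$ and of their edges of length at most $\ell$. It fixes $U_b$ for each $b\in A$, and changes $S$ to $-S$. Hence $\EE[S\prod_{b\in A}v_b]=0$, and the term vanishes.

\textit{Step 5: the remaining terms are small.} Put $\zeta_b=2$ if some piece counted in $U_b$ is not small. Otherwise put $\zeta_b=\min(2,r^{-1/5}N_b)$, where $N_b$ is the number of vertices in block $b$. By \eqref{eq:mask}, $\|\mathcal R_bv_b\|\le\zeta_b$ on $\mathcal A$. The other measures in the term indexed by $A$ are probability measures. That term is therefore at most $\EE[|S|\prod_{b\in A}\zeta_b]$ in absolute value.

By (P1),
\[
\EE\zeta_b\le\eta_r:=C\ell^d\big(e^{-cj_0}+r^{-1/5}\big)\longrightarrow0 .
\]
Some residue class modulo $5$ contains at least $5^{-d}|A|$ indices of $A$, and the corresponding $\zeta_b$ are independent. Thus $\EE\prod_{b\in A}\zeta_b^2\le(4\eta_r^{5^{-d}})^{|A|}$. There are at most $C^j$ admissible sets of size $j$. By Cauchy--Schwarz, for large $r$ the terms with $|A|>\ell/5$ contribute at most $C\sum_{j>\ell/5}e^{-j}$. Like the errors in Steps 1 and 2, this is $O(r^{-q})$ for every $q$.
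\end{proof}

\subsection{A Second-Order Bound in the Subcritical Phase}

With the positions in view, a small perturbation $f$ of the intensity becomes visible when $\int f^2$ is large. For the subcritical graph, the square is replaced by a fourth power. We apply Lemma~\ref{lem:exchange} on all dyadic scales, much as in the second-order Boltzmann--Gibbs principle for particle systems \cite{GJ14}.

\begin{theorem}\label{thm:fourth}
Let $\la$ lie in a compact subset of $(0,\la_c)$. Let $f:\T\to\R$ satisfy $\int f=0$ and $\|f\|_\infty\le L^{-d/5}$, and put $f_i=\sup_{Q_i}|f|$. Then the types of the RCMs with intensities $\la(1+f)$ and $\la$ are within total variation distance
\[
C\Big(\sum_if_i^4\Big)^{1/2}+CL^{-d/2}.
\]
\end{theorem}

\begin{proof}
We may take $L$ large. Let $\PP_t$ correspond to the intensity $\la(1+tf)$, and let $F$ be a function of the type with values in $[0,1]$. We bound the derivative of $\EE_tF$ uniformly in $t\in[0,1]$. Since $|f/(1+tf)-f|\le2f^2$,
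\[
\frac{\d}{\d t}\EE_tF=\Cov_t\Big(F,\sum_{x\in\om}\frac{f(x)}{1+tf(x)}\Big)
=\Cov_t\Big(F,\sum_{x\in\om}f(x)\Big)+O\Big(\Big(\sum_if_i^4\Big)^{1/2}\Big).
\]
As $\int f=0$, the function $f$ is the average of $f-f(\cdot-a)$ over $a\in\T$. The last covariance is thus the average over $a$ of $\Cov_t(F,\sum_if_iS_i)$. Here $S_i$ is the variable $S$ for the cell $Q_i$ and $g=f\one_{Q_i}/f_i$, and cells with $f_i=0$ are omitted. We write $W_{i,r}$ and $V_{i,r}$ accordingly.

Let $r_*$ be the largest power of $2$ not exceeding $L^{1/5}$. The shifts with $\|a\|_\infty\le4r_*$ form a fraction $O(L^{-4d/5})$ of $\T$. For each of them the covariance is at most $C\|f\|_2\le CL^{3d/10}$, so together they contribute $O(L^{-d/2})$. Fix any other shift.

\textit{Gaining a second factor of $f$.} Let $\PP^{i,r}$ be obtained from $\PP_t$ by resetting the intensity to $\la$ on $W_{i,r}$. Its density with respect to $\PP_t$ is
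\[
Z_{i,r}=\exp\Big(\la t\int_{W_{i,r}}f\Big)\prod_{x\in\om\cap W_{i,r}}(1+tf(x))^{-1}.
\]
Put $\tilde F=F-\EE_tF$ and $V_{i,1/2}=S_i$. For $r=1,2,4,\dots,r_*$, the identity \eqref{eq:vertical} under $\PP^{i,r}$ gives $\EE_t[\tilde FZ_{i,r}(V_{i,r/2}-V_{i,r})]=0$. Telescoping, we get
\begin{equation}\label{eq:telescope}
\EE_t[\tilde FS_i]=\sum_r\EE_t[\tilde F\Delta_{i,r}]+\EE_t[\tilde FV_{i,r_*}],
\qquad\Delta_{i,r}=(1-Z_{i,r})(V_{i,r/2}-V_{i,r}).
\end{equation}

Let $g_{i,r}^2$ be the sum of $f_j^2$ over the cells that meet $W_{i,r}$. Then $g_{i,r}^2\le Cr_*^dL^{-2d/5}\le1$. By the exponential formula for Poisson processes, each fixed positive or negative moment of $Z_{i,r}$ is bounded. The $j$-th cumulant of $\log Z_{i,r}$ is $O(g_{i,r}^j)$. Since $|1-Z|\le(1+Z)|\log Z|$, we obtain $\|1-Z_{i,r}\|_4\le Cg_{i,r}$. Here and below, norms of random variables refer to $\PP_t$.

Under $\PP^{i,r}$, the variable $V_{i,r}$ is a conditional expectation of $S_i$, so its moments are bounded. Lemma~\ref{lem:exchange} and H\"older's inequality then give $\|V_{i,r}\|_4\le C_qr^{-q}$ for every $q$. Hence the last terms in \eqref{eq:telescope}, summed over $i$, contribute $O(L^{-d})$, and
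\begin{equation}\label{eq:Delta}
\|\Delta_{i,r}\|_2\le C_q\,g_{i,r}\,r^{-q}.
\end{equation}

\textit{Localization.} For dyadic $s\ge2r$ put $V^s_{i,r}=V_{i,r}(\om[W_{i,s}])$. Let $N'$ be the number of vertices in $W_{i,r}$. Let $\delta$ be the sum of $\exp(-\dist(y,W_{i,r})^2)$ over the vertices $y\notin W_{i,s}$.

If no edge joins $W_{i,r}$ to $W_{i,s}^c$, then $\om$ and $\om[W_{i,s}]$ have the same inner part. The two expressions \eqref{eq:posterior} then differ by a factor in $[1-N'\delta,1]$, so $|V_{i,r}-V_{i,r}^s|\le2N'^2\delta$. The complementary event has probability at most $Ce^{-cs^2}$, and on it the difference is at most $2N'$. It follows that $\|V_{i,r}-V^s_{i,r}\|_4\le Ce^{-cs^2}$.

Put $\Delta^s_{i,r}=\Delta_{i,r}(\om[W_{i,s}])$ for $s\ge2r$, and $\Delta^r_{i,r}=0$. With \eqref{eq:Delta}, the last estimate gives
\[
\Delta_{i,r}=\sum_{s=2r,4r,\dots}\big(\Delta_{i,r}^s-\Delta_{i,r}^{s/2}\big),\qquad
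\big\|\Delta_{i,r}^s-\Delta_{i,r}^{s/2}\big\|_2\le C_q\,g_{i,r}\,s^{-q}.
\]
The term indexed by $s$ is a function of $\om[W_{i,s}]$, and each $W_{i,s}$ meets at most $Cs^d$ of the others. Therefore
\[
\Var_t\Big(\sum_if_i\big(\Delta_{i,r}^s-\Delta_{i,r}^{s/2}\big)\Big)
\le C_qs^{d-2q}\sum_if_i^2g_{i,r}^2\le C_qs^{2d-2q}\sum_if_i^4 ,
\]
where we used $2f_i^2f_j^2\le f_i^4+f_j^4$. Take $q=d+1$. The standard deviations are then summable over dyadic $r$ and $s\ge2r$, with sum at most $C(\sum_if_i^4)^{1/2}$. Since $\tilde F$ is centered and bounded by $1$, Cauchy--Schwarz in \eqref{eq:telescope} completes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
The infimum of the risk over all tests tends to $1$ in each of the following cases.
\begin{enumerate}[label=(\roman*),noitemsep]
\item $n_0\nu_0\to0$, even if the latent positions are observed.
\item $\rho_-<\rho_c$ and $\nu_0\sqrt{n_0}\log n_0\to0$.
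\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is the second bound of Lemma~\ref{lem:smooth}. For (ii), take the alternative with $n=n_0$, $\nu=\nu_0$ and a fixed $\rho\in(\rho_-,\min(\rho_+,\rho_c))$. Replace $\M$ by $m$. Let $\bar m$ be the average of $m$ over $\T$, and put $f=m/\bar m-1$. By \eqref{eq:m}, w.h.p. $|\bar m-1|\le\eps$ and $\|f\|_\infty\le L^{-d/5}$. On that event, Jensen's inequality gives
\begin{equation}\label{eq:f4}
\sum_if_i^4\le C\sum_i\sup_{Q_i}|m-1|^4=O_P(n\nu^2\log^2n)=o_P(1).
\end{equation}
Condition on the field and apply Theorem~\ref{thm:fourth}. The observed graph is within $o_P(1)$ in total variation of the type of the RCM with constant intensity $\la\bar m$ on the same torus. That is the FGN with parameters $(n\bar m,\rho\bar m,0)$, which belongs to $H_0$ w.h.p. So one alternative is within $o(1)$ of a mixture of null laws, which proves (ii).
\end{proof}

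\subsection{The Limits of Motif Counts}

Above $\rho_c$ the whole graph is more informative, but its small subgraph counts are not.

\begin{theorem}\label{thm:motif}
Fix a finite family of connected graphs, and consider tests that use only the numbers of copies of these graphs. For any range of densities, if $\nu_0\sqrt{n_0}\log n_0\to0$, then the infimum of their risks tends to $1$.
\end{theorem}

\begin{proof}
We may take the family to consist of all connected graphs with at most $j$ vertices. As in the preceding proof, it suffices to compare the count vectors $\mathbf N$ and $\mathbf N+\mathbf D$ for the intensities $\la$ and $\la(1+f)$. Here $\int f=0$ and $\|f\|_\infty=o(1)$, and $\int f^2=o(\sqrt n)$ by \eqref{eq:f4} and Cauchy--Schwarz.

Realize both graphs inside one RCM $\om$ of intensity $\la\max(1,1+f)$, so that their common vertices have intensity $\la\min(1,1+f)$. In $\EE\mathbf D$, the terms linear in $f$ vanish by translation invariance, and the others are $O(\int f^2)$. Every copy contributing to $\mathbf D$ has a vertex that is not common. Summing over overlapping pairs of copies shows that the coordinates of $\mathbf D$ have variance $O(\int|f|)=o(n)$. Thus $\mathbf D=o_P(\sqrt n)$.

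We absorb this discrepancy by a smoothing argument as in \cite{RR15}. For $H$ in the family, let $e_H$ be the count vector of $H$ itself. These vectors form a unitriangular matrix when ordered by number of edges, so they are a basis of the integer lattice.

Let $Z_H$ be the number of components of $\om$ of type $H$ that consist of common vertices in a single cell. Adding such a component increases $\mathbf N$ by $e_H$ and leaves $\mathbf D$ unchanged. The Mecke formula gives, for bounded $G$,
\[
\EE[Z_H\,G(\mathbf N,\mathbf D)]=\EE[Z_H'\,G(\mathbf N+e_H,\mathbf D)].
\]
Here $Z'_H$ is the integral, over unordered tuples of common points in one cell, of the conditional probability given $\om$ that they form such a component when inserted.

We have $\EE Z_H=\EE Z_H'\ge cn$. Both variables are sums over cells. Each summand is approximated in $L^2$, with error $Ce^{-cs^2}$, by its value on the configuration within distance $s$ of the cell. So both variances are $O(n)$. It follows that, for $|G|\le1$,
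\[
|\EE G(\mathbf N,\mathbf D)-\EE G(\mathbf N+e_H,\mathbf D)|\le Cn^{-1/2}.
\]
Let $\delta_H$ be the total variation distance between the conditional laws of $\mathbf N$ and $\mathbf N+e_H$ given $\mathbf D$. The last display shows that $\EE\delta_H\le Cn^{-1/2}$. Expanding $\mathbf D$ in the basis $(e_H)$ gives
\[
\tv(\mathbf N,\mathbf N+\mathbf D)\le\EE\min\Big(1,\,C\|\mathbf D\|\sum_H\delta_H\Big)\longrightarrow0 .\qedhere
\]
\end{proof}

\subsection{The Euclidean Square}\label{sec:square}

In the plane the boundary has length of order $\sqrt n$, which is just small enough to be ignored. The results therefore apply to the planar model with the distances used in \cite{GBY20}.

\begin{theorem}
For $d=2$, Theorems~\ref{thm:main} and~\ref{thm:motif} remain true when edges are formed using the Euclidean distance in $\Omega$.
\end{theorem}

\begin{proof}
The Euclidean graph is obtained from the periodic one by deleting some edges that wrap around. When $\nu\log n$ is bounded, this changes $\mathcal E$, $\mathcal S$ and $\sum_vb_v$ by $O_P(L)=O_P(\sqrt n)$. Such changes lie within the error terms of Theorems~\ref{thm:disp} and~\ref{thm:ball}, simultaneously for all roots. Define $A$ and $\phi$ with the Euclidean kernel. The remaining steps of those proofs use only monotonicity, upper bounds on connection probabilities, and edges within a cell or within $B_{L/4}$. In Theorem~\ref{thm:motif}, the terms linear in $f$ are now $O(L\|f\|_\infty)=o(\sqrt n)$. Theorem~\ref{thm:lower}(i) is unaffected.

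It remains to adapt Theorem~\ref{thm:lower}(ii). Lemma~\ref{lem:exchange} applies as long as $W_r$ avoids the boundary of $L\Omega$. In \eqref{eq:telescope}, stop at the largest dyadic $r_i\le r_*$ for which this holds, with $r_i=1/2$ if there is none. The terms $\Delta_{i,r}$ are bounded as before.

Localize $V_{i,r_i}$ in the same way. It is a sum, over dyadic $s>r_i$, of functions of $\om[W_{i,s}]$ with norms at most $C_qs^{-q}$. The standard deviation of $\sum_if_iV_{i,r_i}$ is therefore at most
\[
C_q\sum_ss^{1-q}\Big(\sum_{i:\,r_i<s}f_i^2\Big)^{1/2}.
\]
The inner sum has at most $CsL$ terms if $s\le r_*$, and at most $L^2\le s^5L$ terms otherwise. Take $q=5$, and average over the field on the event in \eqref{eq:m}. The result is $O((L\nu\log n)^{1/2})=o(1)$, uniformly in $a$ and $t$.
\end{proof}

\section{Conclusion}

We have determined the order of the smallest fractality that one FGN can reveal, on both sides of the percolation threshold. Below the threshold, three subgraph counts attain the optimal order. Above it, long paths give access to macroscopic regions of the latent space, and the graph attains the same order as the latent positions themselves.

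Several questions remain open. At $\rho_-=\rho_c$ our results only place the threshold between $1/n$ and $1/(\sqrt n\log n)$; we expect its exponent to depend on the size of critical clusters. For Euclidean distances and $d\ge3$, the low degrees near the boundary give a further first-order signal, whose effect we have not determined. It would also be interesting to find the limiting risk when $\nu_0/\nu_*$ converges to a constant.

\begin{thebibliography}{BDER16}\small
\bibitem[AB20]{AB20} E. Abbe and E. Boix-Adser\`a. An information-percolation bound for spin synchronization on general graphs. \textit{Ann. Appl. Probab.} 30, 2020.
\bibitem[ABS21]{ABS21} E. Abbe, F. Baccelli and A. Sankararaman. Community detection on Euclidean random graphs. \textit{Inf. Inference} 10, 2021.
\bibitem[AG91]{AG91} M. Aizenman and G. Grimmett. Strict monotonicity for critical points in percolation and ferromagnetic models. \textit{J. Stat. Phys.} 63, 1991.
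\bibitem[AP96]{AP96} P. Antal and A. Pisztora. On the chemical distance for supercritical Bernoulli percolation. \textit{Ann. Probab.} 24, 1996.
\bibitem[BDER16]{BDER16} S. Bubeck, J. Ding, R. Eldan and M. R\'acz. Testing for high-dimensional geometry in random graphs. \textit{Random Structures Algorithms} 49, 2016.
\bibitem[BT17]{BT17} I. Benjamini and V. Tassion. Homogenization via sprinkling. \textit{Ann. Inst. Henri Poincar\'e Probab. Stat.} 53, 2017.
\bibitem[Cai26]{Cai26} C. Cai. Single-graph inference for fractal Gaussian networks. arXiv:2610.11597, 2026.
\bibitem[ENS20]{ENS20} B. Ebner, F. Nestmann and M. Schulte. Testing multivariate uniformity based on random geometric graphs. \textit{Electron. J. Stat.} 14, 2020.
\bibitem[FH25]{FH25} A. Faggionato and I. Hartarsky. Crossings and diffusion in Poisson driven marked random connection models. arXiv:2507.03965, 2025.
\bibitem[GBY20]{GBY20} S. Ghosh, K. Balasubramanian and X. Yang. Fractal Gaussian Networks: A sparse random graph model based on Gaussian Multiplicative Chaos. arXiv:2008.03038, 2020.
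\bibitem[Gin70]{Gin70} J. Ginibre. General formulation of Griffiths' inequalities. \textit{Comm. Math. Phys.} 16, 1970.
\bibitem[GJ87]{GJ87} J. Glimm and A. Jaffe. \textit{Quantum Physics: A Functional Integral Point of View}. Second edition, Springer, 1987.
\bibitem[GJ14]{GJ14} P. Gon\c{c}alves and M. Jara. Nonlinear fluctuations of weakly asymmetric interacting particle systems. \textit{Arch. Ration. Mech. Anal.} 212, 2014.
\bibitem[Hig25]{Hig25} F. Higgs. Exponential decay for the random connection model using asymptotic transitivity. arXiv preprint, 2025.
\bibitem[HN24]{HN24} Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv preprint, 2024.
\bibitem[HRH02]{HRH02} P. Hoff, A. Raftery and M. Handcock. Latent space approaches to social network analysis. \textit{J. Amer. Statist. Assoc.} 97, 2002.
\bibitem[Kah85]{Kah85} J.-P. Kahane. Sur le chaos multiplicatif. \textit{Ann. Sci. Math. Qu\'ebec} 9, 1985.
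\bibitem[LP17]{LP17} G. Last and M. Penrose. \textit{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem[LSS97]{LSS97} T. Liggett, R. Schonmann and A. Stacey. Domination by product measures. \textit{Ann. Probab.} 25, 1997.
\bibitem[Mee95]{Mee95} R. Meester. Equality of critical densities in continuum percolation. \textit{J. Appl. Probab.} 32, 1995.
\bibitem[Min73]{Min73} J. Mineka. A criterion for tail events for sums of independent random variables. \textit{Z. Wahrsch. Verw. Gebiete} 25, 1973.
\bibitem[MS96]{MS96} R. Meester and J. Steif. On the continuity of the critical value for long range percolation in the exponential case. \textit{Comm. Math. Phys.} 180, 1996.
\bibitem[Pan08]{Pan08} L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. \textit{IEEE Trans. Inform. Theory} 54, 2008.
\bibitem[Pen91]{Pen91} M. Penrose. On a continuum percolation model. \textit{Adv. Appl. Probab.} 23, 1991.
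\bibitem[Pen03]{Pen03} M. Penrose. \textit{Random Geometric Graphs}. Oxford University Press, 2003.
\bibitem[Pen22]{Pen22} M. Penrose. Giant component of the soft random geometric graph. \textit{Electron. Commun. Probab.} 27, 2022.
\bibitem[Pen25]{Pen25} M. Penrose. Supercritical phase of the random connection model. arXiv:2508.11562, 2025.
\bibitem[RR15]{RR15} A. R\"ollin and N. Ross. Local limit theorems via Landau--Kolmogorov inequalities. \textit{Bernoulli} 21, 2015.
\bibitem[RV14]{RV14} R. Rhodes and V. Vargas. Gaussian multiplicative chaos and applications: a review. \textit{Probab. Surv.} 11, 2014.
\bibitem[Sha16]{Sha16} A. Shamov. On Gaussian multiplicative chaos. \textit{J. Funct. Anal.} 270, 2016.
\end{thebibliography}
\end{document}
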